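# Tuning One Neuron Across the Band: Constructions and Lower Bounds for Sinusoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden neuron of a 3-layer sinusoidal network expands over integer combinations of its $m$ input frequencies. With weights clamped to $[-2,2]$, a single term of this expansion can reach amplitude $1/2$ at only $O(m^2)$ frequencies. We show that the terms can add up to a nearly pure tone at any of $\exp(\Omega(\sqrt m))$ frequencies. For fixed dimension, clamp and accuracy, and large $B$, we construct $O(\log^2B)$ frozen input frequencies, all at most $B/3$, over which one neuron can be tuned to any integer frequency up to $B$. These inputs are floating-point numbers with short mantissas. Among layers whose frequencies have $(\log B)^{o(1)}$ significant bits, $(\log B)^{2-o(1)}$ inputs are necessary. For unrestricted integer frequencies we prove only $\Omega(\log B)$. We also determine the exact limit of accuracy. Over all $m$ integer input frequencies and all real weights, the least mean phase error is $\pi/(2m+2)$ for every target frequency with an odd coordinate.

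## 1. Introduction

Sinusoidal multilayer perceptrons (MLPs) are a standard choice of implicit neural representation (INR) [1]. Their capacity is usually attributed to the frequencies created by composing layers. This explanation needs two properties: (1) the generated frequencies must **cover the band** of the signal; (2) they must be available with **significant amplitude**.

Novello, Aldana, Araujo and Velho [2] study both properties in their method TUNER, which freezes integer input frequencies and clamps the hidden weights by some $c\le2$. Their first theorem expands a neuron into sines and yields a count of generated frequencies that is exponential in $m$. Their second theorem bounds each term. It suggests that only short combinations of the inputs matter, and there are only polynomially many of those.

We ask how much of the exponential count can be realized with amplitude close to one. Many terms share the same frequency, so the answer depends on how they interfere. Our contributions are:

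- We construct an input layer of size $O(\log^2B)$ over which one clamped neuron produces any tone in the band, for fixed dimension, clamp and accuracy (Thrm 1). At almost all of these frequencies, every individual term tends to zero. A slightly larger layer reproduces any bandlimited signal outside a fixed small set, with one hidden neuron per Fourier term (Thrm 2).
- We prove that the exponent $2$ is optimal among layers with short mantissas. In particular, the usual dyadic positional encoding cannot give a clamped neuron constant amplitude across the band (Thrm 3).
- We find the optimal phase error over all integer input layers, without any clamp. It is exactly $\pi/(2m+2)$ for targets with an odd coordinate, and within a factor two of this for all other nonzero targets (Thrm 4).

## 2. Related works

**Frequency generation.** Yüce et al. [3] describe the frequency support of INRs and observe that high harmonics tend to have small coefficients. Novello [4] bounds the individual terms and obtains a logarithmic estimate of the width by counting them. Our general $\Omega(\log B)$ bound is a rigorous form of that count. The supplement of [2] groups the terms with equal frequency but does not estimate their sums. We know of no earlier construction that gives constant amplitude throughout a band with polylogarithmically many frozen inputs, one hidden layer and bounded weights.

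**Input layers.** Common choices are random frequencies [1, 5] and powers of two [6]. Benbarka et al. [7] use a full integer lattice. JA-SIREN [8] adapts the inputs to the signal and spends one input neuron on each retained frequency. Our layer does not depend on the signal.

**Phase modulation.** Shifting a frequency with a sawtooth phase is Cumming's serrodyne method [9], and it is our starting point. Freedman et al. [10] numerically optimize its efficiency for consecutive harmonics. The best $L^1$ approximation of a sawtooth by such harmonics is due to Favard and to Akhiezer and Krein [11], and it supplies the upper bound in Thrm 4. The new part is the lower bound, which allows arbitrary integer frequencies and measures the error modulo $2\pi$.

**Proof techniques.** We use jittered sampling [12], Jackson kernels [11] and theorems on splitting measures [13, 14]. Splitting arguments of this kind are classical in the theory of widths [15]. The rounding procedure behind Thrm 3 follows Beck and Fiala [16], with variance control as in Bansal [17].

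## 3. Hidden neurons as tuners

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and write $\mathbb E_x$ for the mean over it. The distance from a real $t$ to $2\pi\mathbb Z$ is $|t|_{\mathbb T}$, and $\log$ has base two. The *band* consists of the $N=(2B+1)^d$ vectors $F\in\mathbb Z^d$ with $|F|_\infty\le B$.

An *input layer* is a list of frequencies $\omega_1,\dots,\omega_m\in\mathbb Z^d$. A hidden neuron with weights $W$, shifts $\varphi$ and bias $\theta$ is

$$h(x)=\sin(v(x)+\theta),\qquad v(x)=\sum_{j=1}^mW_j\sin(\omega_j\cdot x+\varphi_j).$$

A network is a sum $A_0+\sum_iA_ih_i$ of neurons with common frequencies and shifts. The two theorems of [2] state that

$$h(x)=\sum_{k\in\mathbb Z^m}\alpha_k\sin(\beta_k\cdot x+k\cdot\varphi+\theta),\qquad|\alpha_k|\le\prod_j\frac{(|W_j|/2)^{|k_j|}}{|k_j|!},\tag{1}$$

where $\beta_k=\sum_jk_j\omega_j$ and $\alpha_k=\prod_jJ_{k_j}(W_j)$ is a product of Bessel functions. A single term has limited reach.

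**Proposition 1.** *Fix an input layer and $a\in(0,1]$. At most $(2m+1)^{2\log(1/a)}$ frequencies have a term with $|\alpha_k|\ge a$ for some $|W|_\infty\le2$.*

*Proof.* Let $|w|\le2$. The identity $\sum_kJ_k(w)^2=1$ gives $|J_0(w)|\le1$ and $|J_{\pm1}(w)|\le2^{-1/2}$. For $|k|\ge2$, (1) gives $|J_k(w)|\le1/|k|!\le2^{-|k|/2}$. Thus $|\alpha_k|\ge a$ forces $|k|_1\le2\log(1/a)$. At most $(2m+1)^s$ integer vectors satisfy $|k|_1\le s$. ∎

The output depends on the sum of all terms with a given frequency:

$$G(F)=\sum_{k:\,\beta_k=F}\alpha_ke^{ik\cdot\varphi}=\mathbb E_x\,e^{i(v(x)-F\cdot x)}.$$

We call $|G(F)|\le1$ the *gain* at $F$. A layer *covers the band with gain $a$* if each $F$ in the band has $|G(F)|\ge a$ for some shifts and some $|W|_\infty\le2$.

Gain also constrains whole networks. Replacing $W$ by $-W$ exchanges $|G(F)|$ and $|G(-F)|$, and $|\hat h(F)|\le(|G(F)|+|G(-F)|)/2$. Suppose every tone $\sin(F\cdot x)$ in the band is within $L^1$ distance $1/4$ of a clamped network with $\sum_{i\ge1}|A_i|\le A$. Then the layer covers the band with gain $1/(4A)$, whatever the hidden width.

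Finally, the *phase error* of a neuron at $F$ is

$$\operatorname{err}(F)=\min_{\lambda\in\mathbb R}\mathbb E_x|v(x)-F\cdot x-\lambda|_{\mathbb T}.$$

It bounds the $L^1$ distance between $h$ and the tone $\sin(F\cdot x+\lambda+\theta)$, for a minimizing $\lambda$ and every bias $\theta$. It also satisfies $|G(F)|\ge1-\operatorname{err}(F)$.

## 4. Input layers and their limits

The proofs for this section are in the Supplementary Material.

### 4.1. Floating-point frequencies

An integer has *$\ell$ significant bits*, where $\ell\ge1$, if it equals $\pm j2^t$ for integers $0\le j\le2^\ell$ and $t\ge0$. Define the layer

$$\Omega(\ell,b)=\{\nu e_i:\ 1\le i\le d,\ 1\le\nu\le b,\ \nu\text{ has }\ell\text{ significant bits}\}.$$

Its frequencies are distinct, and there are at most $d\,2^\ell\log(2b)$ of them. We set all shifts to zero.

**Theorem 1.** *Let $c\in(0,2]$, $K\ge1$ and $\varepsilon\in(0,1)$. There are constants $C_c$ and $R=R(c,K,\varepsilon,d)$ with the following property. Suppose that*

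$$b\ge R,\qquad2^\ell\ge\max\{R,\ C_c\,d\,\varepsilon^{-1}\log b\}.$$

*Then for every $F\in\mathbb Z^d$ with $|F|_\infty\le Kb$, some neuron over $\Omega(\ell,b)$ satisfies*

$$|W|_\infty\le c,\qquad\mathbb E_x|v(x)-F\cdot x|_{\mathbb T}\le\varepsilon.$$

*The least admissible $\ell$ gives $m=O_c(d^2\varepsilon^{-1}\log^2b)$ for all sufficiently large $b$.*

The choice $K=3$ gives the ratio $b=B/3$ recommended in [2]. The neuron adds one smoothed sawtooth for each binary digit of $F$. Jittering the teeth spreads the weights thinly enough to fit any clamp.

These tones cannot be explained term by term. By Proposition 1, at all but $\sqrt N$ frequencies every term satisfies

$$|\alpha_k|<N^{-1/(4\log(2m+1))}.$$

For our layer the right side is $N^{-\Omega(1/\log\log N)}$, yet the sum of the terms has modulus at least $1-\varepsilon$. Thus the decay in (1) does not pass to the Fourier coefficients.

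The errors can also be confined to one set, shared by all signals.

**Theorem 2.** *Let $c\in(0,2]$ and $\delta,\eta\in(0,1)$. There are a set $E\subset\mathbb T^d$ of normalized measure at most $\delta$ and an input layer of size*

$$m=O_c\Big(\frac{d^2}{\delta}\log^2(2B)\,\log\frac{2d\log(2B)}{\eta}\Big),$$

*whose frequencies may exceed $B$, with the following property. Let $f=A_0+\sum_{i=1}^nA_i\sin(F_i\cdot x+\theta_i)$ have all its frequencies in the band. Then a network with $n$ hidden neurons, clamp $c$ and the same output weights approximates $f$ within $\eta\sum_{i\ge1}|A_i|$ at every point outside $E$.*

In the Fourier expansion of any signal in the band, $\sum_{i\ge1}|A_i|\le\sqrt N\|f\|_2$. So for fixed $c,d,\delta$, a layer of size $O(\log^3B)$ gives error at most $\|f\|_2/N$ outside $E$.

### 4.2. How many inputs are necessary

**Theorem 3.** *Fix $a\in(0,1]$, and suppose that a layer of size $m$ covers the band with gain $a$.*

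*(i) We have $m\ge\frac1{13}\log(aN)$.*

*(ii) If every coordinate of every input frequency has $\ell$ significant bits, and $B$ is sufficiently large in terms of $a$, then*

$$m\ge\kappa_a\frac{\log^2B}{(\ell+\log\log B)^3},$$

*where $\kappa_a>0$ depends only on $a$.*

Part (ii) allows frequencies that are repeated, arbitrarily large or off the axes. For fixed $d$ and $\ell=O(\log\log B)$, it matches Thrm 1 up to a factor $O((\log\log B)^3)$.

The two theorems also determine the mantissa length. For fixed $d$ and $a\in(0,1)$, the least $\ell$ for which $\Omega(\ell,B/3)$ covers the band with gain $a$ is

$$\ell=\log\log B+O(\log\log\log B).$$

### 4.3. The exact limit of accuracy

**Theorem 4.** *Let $m\ge1$ and $F\in\mathbb Z^d\setminus\{0\}$. For all integer input frequencies, all shifts and all real weights,*

$$\operatorname{err}(F)\ge\frac{\pi}{2m+2}\ \text{ if $F$ has an odd coordinate},\qquad\operatorname{err}(F)\ge\frac{\pi}{4m}\ \text{ otherwise}.$$

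*In both cases, $\operatorname{err}(F)\le\pi/(2m+2)$ for*

$$\omega_j=jF,\qquad\varphi_j=0,\qquad W_j=(-1)^{j+1}\frac{\pi}{m+1}\cot\frac{j\pi}{2m+2}.\tag{2}$$

These weights satisfy $|W_j|<2/j$. Hence, for targets with an odd coordinate, the largest clamp allowed in [2] already attains the unconstrained optimum.

## 5. Comparisons

The table compares several meanings of covering the band. It assumes clamp $2$ and fixed $d$ and $\varepsilon$.

| Requirement at each frequency | Input neurons | Source |
|---|---|---|
| Occurs in the expansion | $d$ suffice | [2] |
| One term has amplitude $\ge1/2$ | $(\sqrt N-1)/2$ needed | Prop. 1 |
| Gain $\ge1-\varepsilon$ | $O(\log^2B)$ suffice | Thrm 1 |
| Constant gain, $(\log B)^{o(1)}$-bit inputs | $(\log B)^{2-o(1)}$ needed | Thrm 3(ii) |
| Constant gain, any integer inputs | $\Omega(\log B)$ needed | Thrm 3(i) |

## 6. Conclusions and limitations

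Interference raises the number of frequencies available with constant amplitude from polynomial in $m$ to $\exp(\Omega(\sqrt m))$. For unrestricted integer inputs, the gap between $\log B$ and $\log^2B$ remains open.

Our results concern representation. We ran no experiments and do not claim that training finds these weights. The constants in Thrms 1–3 are not optimized, so the savings are asymptotic. The error bounds apply to function values and say nothing about spatial gradients.

## References

1. V. Sitzmann et al. Implicit neural representations with periodic activation functions. NeurIPS, 2020.
2. T. Novello, D. Aldana, A. Araujo, L. Velho. Tuning the frequencies: Robust training for sinusoidal neural networks. CVPR, 2025. arXiv:2407.21121.
3. G. Yüce, G. Ortiz-Jiménez, B. Besbinar, P. Frossard. A structured dictionary perspective on implicit neural representations. CVPR, 2022.
4. T. Novello. Understanding sinusoidal neural networks. arXiv:2212.01833.
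5. M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.
6. B. Mildenhall et al. NeRF: Representing scenes as neural radiance fields for view synthesis. ECCV, 2020.
7. N. Benbarka et al. Seeing implicit neural representations as Fourier series. WACV, 2022.
8. M. Alsakabi, K. Hu, J. M. Dolan, O. K. Tonguz. Jacobi-Anger method for deterministic initialization in implicit neural representation. arXiv:2606.06671.
9. R. C. Cumming. The serrodyne frequency translator. Proc. IRE 45, 1957.
10. J. M. Freedman et al. Resonant multi-harmonic acousto-optics for programmable frequency control of visible light in a CMOS platform. arXiv:2609.25593.
11. R. A. DeVore, G. G. Lorentz. *Constructive Approximation*, Chapter 7. Springer, 1993.
12. R. L. Cook. Stochastic sampling in computer graphics. ACM Trans. Graph. 5, 1986.
13. C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. Proc. Amer. Math. Soc. 16, 1965.
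14. W. Stromquist, D. R. Woodall. Sets on which several measures agree. J. Math. Anal. Appl. 108, 1985.
15. A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
16. J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math. 3, 1981.
17. N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.

---

# Supplementary Material

## A. Theoretical analysis

We first build the tuned neurons, then prove the bounds on the layer size, and finally compute the optimal phase error. The letter $C$ denotes an absolute constant that may change between occurrences.

### A.1. Proofs of Theorems 1 and 2

For an odd $2\pi$-periodic function $g$, let $g[j]=\frac2\pi\int_0^\pi g(x)\sin(jx)\,dx$, and define the seminorm

$$\rho(g)=\sup_{j\ge1}\sum_{s\ge0}\big|g[j2^s]\big|.$$

It will bound the weights when dyadic dilates of $g$ are added.

**Lemma 1.** *For every integer $p\ge2$ there is an odd $2\pi$-periodic function $g_p(x)=px-2\pi n_p(x)$ with $\rho(g_p)\le Cp^{-2/5}$. Here $n_p$ is a nondecreasing integer-valued step function with $p$ unit jumps per period. Values at the jumps are ignored.*

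*Proof.* For $1\le k\le\lfloor p/2\rfloor$, choose independent uniform points $t_k\in I_k=[2\pi(k-1)/p,\,2\pi k/p]$. Put

$$g_p(x)=px-2\pi\,\#\{k:t_k\le x\}\qquad(0\le x<\pi),$$

and extend it to be odd and periodic. It jumps by $-2\pi$ at the points $\pm t_k$, and also at $\pi$ when $p$ is odd. Integration by parts gives $|g_p[j]|\le2p/j$.

On $I_k$, the function $g_p$ depends only on $t_k$, has pointwise expectation zero, and is bounded by $2\pi$. Thus $g_p[j]$ is a sum of $\lfloor p/2\rfloor$ independent centered variables bounded by $8\pi/p$, plus a remainder of size at most $2\pi/p$.

By Hoeffding's inequality, the sum exceeds $16\pi\sqrt{\ln p/p}$ in modulus with probability at most $2p^{-4}$. So some choice of the points gives $|g_p[j]|\le C\sqrt{\ln p/p}$ for all $j\le p^2$.

In any sum defining $\rho(g_p)$, at most $2\log p+1$ indices are at most $p^2$. The remaining indices contribute at most $4/p$. Hence $\rho(g_p)\le Cp^{-1/2}\log^{3/2}p\le Cp^{-2/5}$. ∎

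Next we smooth these functions. For integers $M,k\ge1$, let $Y\in[-\pi,\pi]$ have density proportional to $D(y)^{2k}$, where

$$D(y)=\frac{\sin(My/2)}{M\sin(y/2)}.$$

This density is an even trigonometric polynomial of degree $k(M-1)$. We have $|D(y)|\le\pi/(M|y|)$, and $D(y)\ge2/\pi$ when $|y|\le\pi/M$. Integrating these two bounds gives

$$\Pr(|Y|\ge s)\le2\Big(\frac5{Ms}\Big)^{2k-1}.\tag{3}$$

For odd $g$, the function $Sg(x)=\mathbb E\,g(x-Y)$ is a sine polynomial of degree at most $k(M-1)$, and $|(Sg)[j]|\le|g[j]|$.

Since $\mathbb EY=0$, we have $Sg_p(x)-g_p(x)=2\pi\,\mathbb E[n_p(x)-n_p(x-Y)]$. An interval of length at most $\pi$ contains at most one periodic copy of each jump. Therefore

$$|Sg_p(x)-g_p(x)|\le2\pi\sum_t\Pr\big(|Y|\ge|x-t|_{\mathbb T}\big),\tag{4}$$

where $t$ runs over the $p$ jumps in one period. Write $S_r$ for the case $k=2$, $M=\lfloor r/2\rfloor+1$, whose degree is at most $r$.

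**Lemma 2.** *For all integers $q$, $p\ge2$ and $r\ge1$,*

$$\mathbb E_x|qS_rg_p(x)-qpx|_{\mathbb T}\le Cp|q|^{1/3}/r.$$

*Proof.* We have $qg_p(x)\equiv qpx$ modulo $2\pi$. By (3) and (4), the integrand is at most

$$\sum_t\min\big\{\pi,\ C|q|(r|x-t|_{\mathbb T})^{-3}\big\}.$$

Splitting the integral at $|x-t|_{\mathbb T}=|q|^{1/3}/r$ bounds the mean of each summand by $C|q|^{1/3}/r$. ∎

Choose $p_0=p_0(c)$ so large that $u=g_{p_0+1}-g_{p_0}$ satisfies $\rho(u)\le c/2$. Then $u(x)\equiv x$ modulo $2\pi$, and Lemma 2 gives

$$\mathbb E_x|S_ru(x)-x|_{\mathbb T}\le C'_c/r.\tag{5}$$

**Proof of Theorem 1.** It suffices to treat one coordinate with error $\varepsilon'=\varepsilon/d$, since we can add the resulting functions over the $d$ axes. Negating the weights handles negative targets. So let $0\le F\le Kb$.

Let $z\ge2$ be an integer to be chosen, and put $R=z^4$ and $p=z^3$. Let $T\ge0$ be the largest integer with $R2^T\le b$. Write

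$$F=2^T(qp+q')+\sum_{t=0}^{T-1}f_t2^t,\qquad0\le q'<p,\quad f_t\in\{0,1\}.$$

Since $b<2R2^T$, we have $0\le q\le2Kz$. The function $g=(q-1)g_p+g_{p+q'}$ is congruent to $(qp+q')x$. Lemmas 1 and 2 give

$$\rho(g)\le CKz^{-1/5},\qquad\mathbb E_x|S_Rg(x)-(qp+q')x|_{\mathbb T}\le CK^{1/3}z^{-2/3}.$$

Fix $z$, independently of $b$ and $F$, so that these two bounds are at most $c/2$ and $\varepsilon'/3$ respectively, and so that $C'_c/R\le\varepsilon'/3$. With $r_t=\min\{2^\ell,R2^{T-t}\}$, define

$$v(x)=(S_Rg)(2^Tx)+\sum_{t=0}^{T-1}f_t\,(S_{r_t}u)(2^tx).$$

*Frequencies.* Every frequency of $v$ has the form $j2^t$ with $j\le2^\ell$, and is at most $R2^T\le b$. So it belongs to the layer.

*Weights.* For odd $j$, the coefficient of $\sin(j2^sx)$ has modulus at most

$$\rho(g)+\sum_{t=0}^s\big|u[j2^{s-t}]\big|\le\rho(g)+\rho(u)\le c.$$

*Error.* The map $x\mapsto2^tx$ preserves the uniform measure. By (5),

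$$\mathbb E_x|v(x)-Fx|_{\mathbb T}\le\frac{\varepsilon'}3+\sum_{t<T}\frac{C'_c}{r_t}\le\frac{\varepsilon'}3+\frac{C'_cT}{2^\ell}+\frac{C'_c}R.$$

Since $T\le\log b$, this is at most $\varepsilon'$ when $C_c=3C'_c$. ∎

**Proof of Theorem 2.** Put $T=\lfloor\log B\rfloor+1$, $Q=dT(2p_0+1)$ and $s=\delta/Q$. Use the operator $S$ with $M=\lceil10/s\rceil$ and the least $k$ such that $2\pi Q\,4^{1-k}\le\eta$. By (3), $\Pr(|Y|\ge s)\le4^{1-k}$.

Write the $i$th coordinate of a target $F$ as $\sum_{t<T}f_{it}2^t$ with $f_{it}\in\{-1,0,1\}$, and set

$$v_F(x)=\sum_{i,t}f_{it}\,(Su)(2^tx_i).$$

All these functions use a common set of at most $dTkM$ frequencies, which is the claimed size. As above, their weights are at most $\rho(u)\le c$.

Let $E$ consist of the points where some $2^tx_i$, with $t<T$, lies within circular distance $s$ of a jump of $g_{p_0}$ or $g_{p_0+1}$. Its measure is at most $Qs/\pi\le\delta$. Outside $E$, (4) gives

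$$|v_F(x)-F\cdot x|_{\mathbb T}\le2\pi Q\,4^{1-k}\le\eta.$$

The required network is $A_0+\sum_iA_i\sin(v_{F_i}+\theta_i)$. ∎

### A.2. Proof of Theorem 3

**Proof of (i).** Let $s=\lceil11m+\log(1/a)\rceil$. Since $|v|\le2m$, the Taylor polynomial $\sum_{j<s}(iv)^j/j!$ differs from $e^{iv}$ by at most

$$(2m)^s/s!\le(2em/s)^s<2^{-s}\le a.$$

So every $F$ with gain at least $a$ occurs in this polynomial, and hence equals $\beta_k$ for some $|k|_1<s$. The number of such $k$ is at most $2^m\binom{m+s-1}{m}\le2^{2m+s-1}\le2^{13m}/a$. ∎

For (ii), we show that each scale loses some gain and that the losses accumulate. The next lemma gives the loss at one scale.

**Lemma 3.** *Let $w$ be a sum of at most $n$ sinusoids with nonzero integer frequencies, where $n\ge1$. Suppose its Lipschitz constant is at most $\Lambda\ge1$. If $|\lambda|_{\mathbb T}\ge\pi/2$, then*

$$\mathbb E_x|w(x)-\lambda|_{\mathbb T}^2\ge\frac1{41nH},\qquad H=\lceil\log(64n\Lambda)\rceil.$$

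*Proof.* Let $\psi(x)\in(-\pi,\pi]$ be congruent to $w(x)-\lambda$, and put $\sigma^2=\|\psi\|_2^2=\mathbb E_x\psi^2$. For a finitely supported signed measure $\mu$, write $\psi_\mu(x)=\int\psi(x+t)\,d\mu(t)$, and define $w_\mu$ likewise. We construct a random measure with integer masses summing to one, for which $w_\mu$ is small and $\|\psi_\mu\|_2$ is controlled.

*Starting measure.* Pad the list of frequencies to $\nu_1,\dots,\nu_n\ne0$. The curve $\Phi(t)=(e^{i\nu_jt})_j\in\mathbb R^{2n}$ has mean zero. By Carathéodory's theorem, some probability measure $\mu=\sum_{k=1}^{2n+1}p_k\delta_{t_k}$ on $[0,2\pi]$ satisfies $\int\Phi\,d\mu=0$. Thus $w_\mu=0$ and $\|\psi_\mu\|_2\le\sigma$.

For $I=[s,t]$, put $\partial I=\delta_t-\delta_s$. Using the intervals $[0,t_k]$, we can write

$$\mu=\delta_0+\sum_Ip_I\,\partial I,\qquad p_I\in[0,1].$$

Call $I$ *active* if $0<p_I<1$. We perform $H$ rounds, each starting with at most $8n$ active intervals.

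*One round.* Suppose that $r>4n$ intervals are active. The vectors $z\in\mathbb R^r$ with $\sum_Iz_I\int\Phi\,d(\partial I)=0$ form a subspace of dimension at least $r-2n>r/2$. The positive semidefinite form $\|\sum_Iz_I\psi_{\partial I}\|_2^2$ has trace at most $4r\sigma^2$. So it is at most $8\sigma^2$ at some unit vector $z$ of that subspace.

Replace the active coefficients $p$ by $p+\gamma z$. Here $\gamma$ takes the two values at which this line leaves $[0,1]^r$, with probabilities chosen so that $\mathbb E\gamma=0$. This preserves $w_\mu=0$ and deactivates at least one interval.

Conditionally on the past, this step increases $\|\psi_\mu\|_2^2$ by at most $8\sigma^2\mathbb E\gamma^2$ in expectation. It decreases $\sum_Ip_I(1-p_I)$ by exactly $\mathbb E\gamma^2$ in expectation.

Repeat until at most $4n$ intervals are active. The sum $\sum_Ip_I(1-p_I)$ is nonnegative and starts the round at most $2n$. Hence the round increases $\mathbb E\|\psi_\mu\|_2^2$ by at most $16n\sigma^2$. End the round by bisecting every active interval and giving its coefficient to both halves. This leaves $\mu$ unchanged.

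*Final rounding.* After $H$ rounds there are at most $8n$ active intervals, each of length at most $2\pi2^{-H}$. Round their coefficients independently to $0$ or $1$, preserving expectations. This adds at most $8n\sigma^2$ to $\mathbb E\|\psi_\mu\|_2^2$, and it leaves

$$|w_\mu|\le8n\Lambda\cdot2\pi2^{-H}\le\pi/4.$$

Now $\mu$ has integer masses summing to one, so $\psi_\mu\equiv w_\mu-\lambda$ modulo $2\pi$. Therefore $|\psi_\mu|\ge\pi/4$ everywhere, and

$$\pi^2/16\le(1+16nH+8n)\sigma^2\le25nH\sigma^2.\qquad∎$$

**Proof of (ii).** We use a target on the first axis that depends only on $\ell,m,a,B$. If its gain is at least $a$, then for some fixed $x_2,\dots,x_d$ the mean over $x_1$ has modulus at least $a$. Fixing these coordinates only changes the shifts. Thus we may assume $d=1$. Terms of frequency zero do not affect the gain and are discarded.

*Scales.* Set

$$L=\ell+\lceil\log(m/a)\rceil+7,\qquad P=\Big\lfloor\frac{\log B}{2L}\Big\rfloor,\qquad\tau_p=2\pi2^{-pL}.$$

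We may assume $m\le\log^2B$, so $L=O_a(\ell+\log\log B)$. It suffices to prove $m=\Omega_a(L^{-3}\log^2B)$. If $P=0$, this follows from $m\ge1$, so assume $P\ge1$.

For $p\ge1$, let $v_p$ collect the $m_p$ terms of $v$ whose frequency has 2-adic valuation in $[(p-1)L,pL)$. Then $v_p$ has period $\tau_{p-1}$ and Lipschitz constant at most $2m_p2^{\ell+pL}$. Define

$$\mathcal P=\{1,3,\dots,2P-1\},\qquad F=\sum_{p\in\mathcal P}2^{pL-1}\le B.$$

For $p\in\mathcal P$, the number $F\tau_p$ is congruent to $\pi+\pi\sum_{q\in\mathcal P,\,q<p}2^{(q-p)L}$. Hence $|F\tau_p|_{\mathbb T}\ge\pi/2$. Put

$$w_p(x)=v_p(x+\tau_p)-v_p(x),\qquad\phi_p(x)=\Big|\cos\frac{w_p(x)-F\tau_p}2\Big|.$$

*Averaging over translations.* Let $y=\sum_{p\in\mathcal P}\xi_p\tau_p$, with independent uniform $\xi_p\in\{0,1\}$, and set $\xi_q=0$ for $q\notin\mathcal P$. The translations $\tau_p$ with $p<q$ are periods of $v_q$. Those with $p>q$ sum to at most $2\tau_{q+1}$. Thus

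$$|v_q(x+y)-v_q(x+\xi_q\tau_q)|\le8\pi m_q2^{\ell-L}.$$

Summing over $q$ shows that $v(x+y)$ is within $8\pi m2^{\ell-L}$ of $v(x)+\sum_{p\in\mathcal P}\xi_pw_p(x)$. Substitute $x+y$ for $x$ in the definition of $G(F)$ and average over $\xi$. This gives

$$|G(F)|\le\mathbb E_x\prod_{p\in\mathcal P}\phi_p(x)+8\pi m2^{\ell-L}.$$

*Separating the factors.* The product $\Psi_p=\prod_{q\in\mathcal P,\,q>p}\phi_q$ takes values in $[0,1]$ and has period $\tau_{p+1}$. On an interval of that length, $\phi_p$ varies by at most $4\pi m_p2^{\ell-L}$. Partitioning the circle into such intervals gives

$$\mathbb E_x[\phi_p\Psi_p]\le\mathbb E_x\phi_p\cdot\mathbb E_x\Psi_p+4\pi m_p2^{\ell-L}.$$

Iterate this inequality. Since $12\pi m2^{\ell-L}\le a/2$, a neuron with $|G(F)|\ge a$ satisfies

$$a/2\le\prod_{p\in\mathcal P}\mathbb E_x\phi_p.\tag{6}$$

*Loss at each scale.* Rescale the period $\tau_{p-1}$ of $w_p$ to $2\pi$. Apply Lemma 3 with $n=m_p+1$, $\Lambda=4m2^{\ell+L}$ and $\lambda=F\tau_p$. Here $H\le3L$. Since $|\cos(t/2)|\le1-|t|_{\mathbb T}^2/\pi^2$,

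$$\mathbb E_x\phi_p\le\exp\Big(-\frac1{1300L(m_p+1)}\Big).$$

By Cauchy–Schwarz, $\sum_{p\in\mathcal P}(m_p+1)^{-1}\ge P^2/(m+P)$. So (6) yields

$$m+P\ge\frac{P^2}{1300L\ln(2/a)}.$$

For large $B$, part (i) gives $P\le\frac1{16}\log B\le m$. Also $P\ge\log B/(4L)$. Hence $m=\Omega_a(L^{-3}\log^2B)$. ∎

### A.3. Proof of Theorem 4

We use two published results.

- **Hobby–Rice [13].** Given $n$ real integrable functions on an interval, some $\pm1$-valued step function with at most $n$ sign changes is orthogonal to all of them.
- **Stromquist–Woodall [14].** Given $n\ge2$ non-atomic probability measures on the circle and $\gamma\in[0,1]$, some union of at most $n-1$ arcs has mass $\gamma$ under each of them.

**Lower bound.** Let $D$ be the greatest common divisor of the coordinates of $F$, and choose $z\in\mathbb Z^d$ with $F\cdot z=D$. Put $\nu_j=\omega_j\cdot z$. Suppose that $U$ is a union of $q$ non-overlapping intervals $[s_k,t_k]$ such that

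$$\int_Ue^{i\nu_jt}\,dt=0\ \text{ whenever }\nu_j\ne0,\qquad D|U|\equiv\pi\pmod{2\pi}.\tag{7}$$

For every $x$, the derivative of $t\mapsto v(x+tz)$ then integrates to zero over $U$. So for any $\lambda$, the function $\psi(x)=v(x)-F\cdot x-\lambda$ satisfies

$$\sum_{k=1}^q\big(\psi(x+t_kz)-\psi(x+s_kz)\big)=-D|U|\equiv\pi\pmod{2\pi}.$$

Apply the triangle inequality for $|\cdot|_{\mathbb T}$ and average over $x$. We obtain $\pi\le2q\,\mathbb E_x|\psi|_{\mathbb T}$, so $\operatorname{err}(F)\ge\pi/(2q)$.

If $F$ has an odd coordinate, then $D$ is odd. Apply Hobby–Rice on $[0,2\pi]$ to the constant $1$ and the functions $\cos\nu_jt$, $\sin\nu_jt$ with $\nu_j\ne0$. The step function has at most $2m+2$ pieces, so the set $U$ where it equals $1$ consists of at most $m+1$ intervals. This set carries half of each integral over $[0,2\pi]$. Hence $|U|=\pi$, and (7) holds with $q\le m+1$.

For general $D$, apply Stromquist–Woodall with $\gamma=1/(2D)$ to the densities proportional to $1$, $1+\cos\nu_jt$ and $1+\sin\nu_jt$, for $\nu_j\ne0$. Repeat the first density if needed to have exactly $2m+1$ measures. This gives (7) with $q\le2m$.

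**Upper bound.** We recall the classical argument [11]. Put $n=m+1$, and let $V(t)=\sum_{j=1}^mW_j\sin jt$ interpolate $t$ at the points $k\pi/n$, $1\le k\le m$. Inverting the discrete sine transform gives

$$W_j=\frac{2\pi}{n^2}\sum_{k=1}^mk\sin\frac{jk\pi}n=(-1)^{j+1}\frac\pi n\cot\frac{j\pi}{2n},$$

which are the weights in (2).

The difference $t-V(t)$ vanishes at the $2m+1$ points $k\pi/n$ with $|k|\le m$. Its derivative is a nonzero trigonometric polynomial of degree at most $m$, so it has at most $2m$ zeros per period, counted with multiplicity. By Rolle's theorem, the listed zeros are simple and there are no others in $(-\pi,\pi)$.

Thus the sign of $t-V(t)$ is $\pm\operatorname{sgn}\sin nt$. This function has period $2\pi/n$, so it is orthogonal to $V$. Consequently,

$$\frac1{2\pi}\int_{-\pi}^\pi|t-V(t)|\,dt=\frac1\pi\Big|\int_0^\pi t\operatorname{sgn}(\sin nt)\,dt\Big|=\frac{\pi}{2n^2}\Big|\sum_{k=0}^{n-1}(-1)^k(2k+1)\Big|=\frac\pi{2n}.$$

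Since $F\cdot x$ is uniform modulo $2\pi$, the choice $v(x)=V(F\cdot x)$ has phase error at most $\pi/(2m+2)$. ∎
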